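# Two nearly optimal inertial projection methods for cyclically quasimonotone variational inequalities with nonvanishing operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variational inequalities whose operator is $L$-Lipschitz continuous and cyclically quasimonotone on a real Hilbert space. We assume that a dual solution lies within distance $R$ of the starting point, and that the operator has norm at least $m>0$ at the feasible points within $5R$ of this solution. Put $\kappa=LR/m\ge1$. Our first inertial projection method evaluates the operator only at feasible points and reaches residual $\varepsilon m$ with $O(\kappa^2\varepsilon^{-1/2})$ evaluations. If the operator is a field of normals to the sublevel sets of an $M$-Lipschitz quasiconvex function, the same bound holds for an error $\varepsilon Mm/L$ in the value. Our second method also uses function values and infeasible points, and reaches this error with $O(\kappa^2+\kappa\varepsilon^{-1/2}\log^3(2\kappa/\varepsilon))$ evaluations. For large $\kappa$ and small $\varepsilon$, each of the three bounds is optimal up to logarithmic factors among deterministic methods of its kind in high dimension. Thus, in contrast to smooth convex programming, evaluations outside the feasible set give a polynomial saving.

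**Key Words:** Variational inequality, inertial technique, cyclically quasimonotone, quasiconvex programming, oracle complexity.

**2020 Mathematics Subject Classification:** 65K15, 47J25, 90C26, 90C60.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be continuous. The variational inequality problem (VIP) asks for $x\in C$ with

$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $S$ for its solution set and $N_C$ for the normal cone of $C$. The residual of $y\in C$ is $\operatorname{res}(y)=\operatorname{dist}(0,Ay+N_C(y))$. It vanishes exactly on $S$.

The basic projection methods for (1.1) are those of Korpelevich [11], Tseng [25] and Censor et al. [5]. Liu and Yang [14] studied such methods for quasimonotone operators. Building on Thong et al. [24], Li and Wang [13] proposed the inertial scheme

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\lambda_nAw_n),\\ T_n=\{w:\langle w_n-y_n-\lambda_n(Aw_n-Ay_n),w-y_n\rangle\le0\},\qquad x_{n+1}=P_{T_n}(w_n).\end{cases}\tag{1.2}$$

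They proved weak convergence when $A$ is Lipschitz and quasimonotone on all of $H$, the dual problem is solvable, $A$ has no zero in $C$, and a demiclosedness condition holds. Their experiments suggest that inertia is faster, but they give no rate. This raises two questions. How much can inertia gain under such hypotheses? And, since $w_n$ may lie outside $C$, does it help to evaluate $A$ there?

For monotone operators the optimal residual rate is $1/n$ [3, 26]. With only a dual solution, the extragradient method gives $1/\sqrt n$ [6]. Nesterov's rate $1/n^2$ therefore needs more structure. The natural structure here is cyclic quasimonotonicity [7], which holds for every field of normals to the sublevel sets of a quasiconvex function.

For quasiconvex minimization, normalized gradient methods need $O(\varepsilon^{-2})$ steps [18], or $O(\varepsilon^{-1})$ for smooth functions [8]. The closest accelerated results are those for quasar-convex functions by Hinder et al. [9] and, with constraints, by Martínez-Rubio [16]. They cover quasiconvex functions whose gradient is Lipschitz and has norm between two positive constants. They use the length of the gradient, which a field of normals does not supply.

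We answer both questions for cyclically quasimonotone operators. Under Conditions 1–4 of Section 3, and Condition 5 for the last two rows, the worst-case numbers of evaluations for deterministic methods are as follows, up to logarithmic factors. Here $\kappa$ is large, $\varepsilon$ is small and the dimension is unrestricted.

| Target at a point $y\in C$ | Evaluations allowed | Complexity |
|---|---|---|
| $\operatorname{res}(y)\le\varepsilon m$ | $A$ on $C$ | $\kappa^2/\sqrt\varepsilon$ |
| $f(y)-\min_Cf\le\varepsilon Mm/L$ | $A$ and $f$ on $C$ | $\kappa^2/\sqrt\varepsilon$ |
| $f(y)-\min_Cf\le\varepsilon Mm/L$ | $A$ and $f$ on $H$ | $\kappa^2+\kappa/\sqrt\varepsilon$ |

Our contributions:

- Algorithm 1 combines inertial steps with half-space projections of the type (1.2). Its best residual after $n$ evaluations is $O(1/n^2)$, without convexity, function values or a smooth potential (Theorem 3.4).
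- Algorithm 2 evaluates $A$ and $f$ slightly outside $C$. This makes the cost $\kappa^2$ additive instead of multiplicative (Theorem 3.7).
- We prove the three lower bounds (Theorem 4.4). For $\varepsilon=\kappa^{-2}$, methods that stay in $C$ need about $\kappa^3$ evaluations, while Algorithm 2 needs about $\kappa^2$.

We use several known ideas. The inertial steps are those of Nesterov [19], in the feasible form of Auslender and Teboulle [2], with errors treated as in [22]. Accumulating regularization comes from [1, 12], and the half-space projection after an inexact proximal step from [23]. Lemma 3.1 adapts Houthakker's polygon argument [10]. Bisection on the level is classical, and acceleration from the smoothness of a set appears in [15]. The lower bounds use the chain technique [4, 17] and a path quadratic as in [21]. A different chain, for monotone operators with generalized smoothness, is built in [20].

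Section 2 contains definitions and two lemmas. Section 3 presents and analyses the methods. Section 4 constructs the worst-case examples.

## 2 Preliminaries

We write $B(x,r)$ for the closed ball. We put $\nu(x)=Ax/\|Ax\|$, with $\nu(x)=0$ if $Ax=0$. The dual solution set is

$$S_D=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.$$

Since $A$ is continuous, $S_D\subset S$.

**Definition 2.1.** The operator $A:H\to H$ is called

(i) *cyclically quasimonotone*, if there are no points $x_0,\dots,x_k=x_0$ with $\langle Ax_i,x_{i+1}-x_i\rangle>0$ for all $i<k$, where $k\ge2$;

(ii) a *normal field* of a continuous quasiconvex function $f:H\to\mathbb R$, if

$$\langle Ax,y-x\rangle>0\ \Rightarrow\ f(y)>f(x),\quad\forall x,y\in H.$$

Property (ii) implies (i), and the case $k=2$ of (i) is quasimonotonicity. If $f$ is differentiable and quasiconvex, then $\varphi\nabla f$ is a normal field of $f$ for every positive function $\varphi$.

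**Lemma 2.2.** *Let $A$ be an $L$-Lipschitz normal field of $f$, and let $Ay\ne0$.*

*(i) If $f<f(y)$ on $B(p,s)$, then $\langle\nu(y),y-p\rangle\ge s$.*

*(ii) If $0<s\le\|Ay\|/(2L)$, then $f\le f(y)$ on $B(y-s\nu(y),s)$.*

*Proof.* (i) Since $f(p+s\nu(y))<f(y)$, we have $\langle Ay,p+s\nu(y)-y\rangle\le0$.

(ii) An interior point $x$ of the ball satisfies $\langle\nu(y),y-x\rangle>\|y-x\|^2/(2s)$. Hence $\langle Ax,y-x\rangle\ge\langle Ay,y-x\rangle-L\|y-x\|^2>0$, and $f(x)<f(y)$. The claim follows by continuity. □

**Lemma 2.3.** *Let $x,\hat z,p\in C$, $d\in H$, $\lambda>0$ and $\beta\in(0,1]$. Put*

$$w=(1-\beta)x+\beta\hat z,\qquad z^+=P_C(\hat z-\lambda d/\beta),\qquad x^+=(1-\beta)x+\beta z^+.$$

*Let $\Phi$ be $\gamma$-strongly convex, $\gamma\ge0$, on a convex set containing $x,w,x^+,p$. Suppose that $g\in\partial\Phi(w)$, $\|d-g\|\le\eta$ and*

$$\Phi(x^+)\le\Phi(w)+\langle g,x^+-w\rangle+\tfrac1{2\lambda}\|x^+-w\|^2.$$

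*Then*

$$\begin{aligned}\Phi(x^+)-\Phi(p)+\frac{\beta^2}{2\lambda}\|z^+-p\|^2\le{}&(1-\beta)\Big(\Phi(x)-\Phi(p)-\frac{\gamma\beta}2\|x-p\|^2\Big)\\&+\frac{(1-\lambda\gamma)\beta^2}{2\lambda}\|\hat z-p\|^2+\beta\eta\|z^+-p\|.\end{aligned}$$

*Proof.* Put $\bar p=(1-\beta)x+\beta p$. Then $\bar p-x^+=\beta(p-z^+)$ and $\bar p-w=\beta(p-\hat z)$. The characterization of the projection gives $\langle d+(x^+-w)/\lambda,\bar p-x^+\rangle\ge0$. Therefore

$$\begin{aligned}\Phi(x^+)-\Phi(\bar p)&\le\langle g,x^+-\bar p\rangle+\tfrac1{2\lambda}\|x^+-w\|^2-\tfrac\gamma2\|\bar p-w\|^2\\&\le\eta\|\bar p-x^+\|+\tfrac{1-\lambda\gamma}{2\lambda}\|\bar p-w\|^2-\tfrac1{2\lambda}\|\bar p-x^+\|^2.\end{aligned}$$

It remains to bound $\Phi(\bar p)$ by strong convexity on $[x,p]$. □

## 3 Convergence analysis

We use the following conditions.

**Condition 1** $C$ is closed and convex, and a starting point $\bar x\in C$ is given.

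**Condition 2** $A$ is $L$-Lipschitz and cyclically quasimonotone on $H$.

**Condition 3** There is $x^*\in S_D$ with $\|\bar x-x^*\|\le R$.

**Condition 4** $\|Ax\|\ge m$ on $C\cap B(x^*,5R)$, where $0<m\le LR$.

**Condition 5** $A$ is a normal field of a continuous quasiconvex $f$ that is $M$-Lipschitz on $B(x^*,R)$, and $f(x^*)=f^*:=\min_Cf$.

The hypotheses of [13, Theorem 3.4] imply Condition 4 for some $m$. Otherwise a bounded sequence in $C$ would satisfy $\|Ax_n\|\to0$, and by Condition 3 of [13] its weak cluster points would be zeros of $A$ in $C$.

The methods are given $L,m,R$ and, where relevant, $M$. We replace $A$ by $x\mapsto m^{-1}A(mx/L)$, $C$ by $(L/m)C$, and $f$ by $x\mapsto f(mx/L)$. **From now on $L=m=1$ and $R=\kappa\ge1$**, and $M$ stands for the rescaled constant $Mm/L$. All constants in $O(\cdot)$ are absolute. They are large and have not been optimized.

### 3.1 Feasible inertial projection algorithm

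**Algorithm 1** Feasible inertial projection algorithm

---

**Initialization.** Put $\rho=2^{-24}$, $y_0=c_0=P_C(\bar x-A\bar x)$, $v_0=\bar x-y_0-A\bar x+Ay_0$ and $k=0$.

**Step 1.** Write $(y,v,c)=(y_k,v_k,c_k)$. If $v=0$, STOP. Otherwise put

$$Gx=\frac{\|Ay\|^2}{\langle Ax,Ay\rangle}Ax,\qquad\gamma_j=\frac{4^j\|v\|}\rho,\qquad\lambda_j=\frac1{\gamma_j+256},\qquad q_0=y,\qquad b_0=c.$$

Let $J$ be the least positive integer with $\gamma_J\ge1$.

**Step 2.** For $j=0,\dots,J-1$, put $\beta=\sqrt{\lambda_j\gamma_j}$, $\theta=\frac{1-\beta}{1+\beta}$, $N=\lceil40/\beta\rceil$ and $x_0=x_1=q_j$. For $n=1,\dots,N$ compute

$$\begin{cases}w_n=x_n+\theta(x_n-x_{n-1}),\qquad C_n=(1-\beta)x_n+\beta C,\\ x_{n+1}=P_{C_n}\big(w_n-\lambda_j(Gw_n+\gamma_j(w_n-b_j))\big).\end{cases}\tag{3.1}$$

Then put $q_{j+1}=x_{N+1}$ and $b_{j+1}=(b_j+3q_{j+1})/4$.

**Step 3.** Compute

$$\bar y=q_J-\lambda_J(Gq_J+\gamma_J(q_J-b_J)),\qquad y^+=P_C\bar y,$$

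$$\tau=\frac{\langle Ay^+,Ay\rangle}{\|Ay\|^2},\qquad v^+=Ay^++\frac\tau{\lambda_J}(\bar y-y^+).$$

**Step 4.** Compute $c^+=P_T(c)$, where $T=\{w:\langle v^+,w-y^+\rangle\le0\}$. Put $(y_{k+1},v_{k+1},c_{k+1})=(y^+,v^+,c^+)$, increase $k$ by one and return to Step 1.

---

One pass through Steps 1–4 is called a *stage*. In (3.1), put

$$z_n=x_{n-1}+\frac{x_n-x_{n-1}}\beta,\qquad\hat z_n=\frac{\beta x_n+z_n}{1+\beta}.$$

Then $w_n=(1-\beta)x_n+\beta\hat z_n$, and (3.1) is the step of Lemma 2.3 with $z^+=z_{n+1}$. So it costs one projection onto $C$. By induction $x_n,z_n,w_n\in C$, and $A$ is evaluated only on $C$.

We first study one stage, with $a=\|Ay\|\ge1$. Replacing $A$ by $x\mapsto a^{-1}A(ax)$ divides all points, $v$ and $\rho$ by $a$. It preserves the Lipschitz constant and the numbers $\gamma_j$. Thus in Lemmas 3.1 and 3.2, and in the proof of Lemma 3.3, we assume that $u=Ay$ is a unit vector and that $\rho\le2^{-24}$.

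Put $B_0=B(y,1/8)$ and $B_1=B(y,1/32)$, and let $\pi$ be the orthogonal projection onto $u^\perp$. On $B_0$ we have $\langle Ax,u\rangle\ge7/8$ and $G=u+g$, where $g\perp u$ and $\|g\|\le1/7$. Moreover

$$Gx-Gx'=\frac{\pi(Ax-Ax')-\langle Ax-Ax',u\rangle g(x')}{\langle Ax,u\rangle},$$

so $G$ is $\frac43$-Lipschitz on $B_0$. The first lemma shows that $G$ is close to the gradient of a convex function wherever that function is small.

**Lemma 3.1.** *For each $q\in B_1$ there is a convex function $\psi_q$ on $B_1$, with $2$-Lipschitz gradient and $\psi_q(q)=0$, such that on $B_1$, for all $q,q'\in B_1$,*

$$\|G-\nabla\psi_q\|\le2|\psi_q|,\qquad\|\nabla\psi_q-\nabla\psi_{q'}\|\le2|\psi_q-\psi_{q'}|.\tag{3.2}$$

*Proof.* For $\xi\perp u$ with $\|\xi\|\le1/16$, let $X_\xi(x)=\xi-\langle g(x),\xi\rangle u$. This field is Lipschitz, and $\langle Gx,X_\xi(x)\rangle=0$. Its trajectory from $q$ stays in the interior of $B_0$ up to time $1$, because $\frac1{32}+\frac1{16}+\frac1{112}<\frac18$. Write the endpoint as $P(\xi)=q+\xi+\varphi(\xi)u$. We claim that

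$$\langle GP(\xi),P(\xi')-P(\xi)\rangle\le0.\tag{3.3}$$

Suppose not. Start from $a_0=P(\xi')$ and put

$$a_{i+1}=a_i+n^{-1}X_\zeta(a_i)+n^{-2}u,$$

with $\zeta=-\xi'$ for the first $n$ steps and $\zeta=\xi$ for the next $n$ steps. As $n\to\infty$, these perturbed Euler polygons converge uniformly to the path from $P(\xi')$ through $q$ to $P(\xi)$. For large $n$ they lie in $B_0$, and $\langle Ga_{2n},a_0-a_{2n}\rangle>0$. Also $\langle Ga_i,a_{i+1}-a_i\rangle=n^{-2}>0$ for $i<2n$. Since $G$ is a positive multiple of $A$, this contradicts Condition 2.

Inequality (3.3) says that

$$\varphi(\xi')\le\varphi(\xi)-\langle g(P(\xi)),\xi'-\xi\rangle.$$

Hence $\varphi$ is concave and $\frac17$-Lipschitz, and its continuous supergradient $-g\circ P$ is its gradient. For $x\in B_1$ put $\xi=\pi(x-q)$ and $\psi_q(x)=\langle x-q,u\rangle-\varphi(\xi)$. This function is convex, and

$$\nabla\psi_q(x)=GP(\xi),\qquad P(\xi)=x-\psi_q(x)u.$$

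All assertions follow, since $P$ is $\frac87$-Lipschitz on its domain, with $\|P(\xi)-P(\xi')\|^2\le\frac{50}{49}\|\xi-\xi'\|^2$, and $G$ is $\frac43$-Lipschitz. □

For $q\in C\cap B_1$ and a strongly convex quadratic $Q$, define the gap

$$\Delta(q;Q)=Q(q)-\min_{C\cap B_1}(\psi_q+Q).$$

**Lemma 3.2.** *Let $Q=\frac\gamma2\|\cdot-b\|^2$, $q\in C$, $q,b\in B(y,10\rho)$ and $0<d\le2\rho$. Suppose that $\Delta(q;Q)\le\gamma d^2$. Then the output $q^+$ of the $N$ steps (3.1) with data $(q,b,\gamma)$ satisfies*

$$\|q^+-q\|\le4d,\qquad\Delta(q^+;Q)\le2^{-24}\gamma d^2.$$

*Proof.* Put $\psi=\psi_q$ and $\Phi=\psi+Q$, and let $p$ minimize $\Phi$ on $C\cap B_1$. Then

$$\Phi(x)-\Phi(p)\ge\tfrac\gamma2\|x-p\|^2,\quad\forall x\in C\cap B_1.\tag{3.4}$$

Define $E_n=\Phi(x_n)-\Phi(p)+\frac\gamma2\|z_n-p\|^2$. We have $E_1\le2\gamma d^2$.

Assume that $x_i\in B_1$ and $E_i\le2\gamma d^2$ for $1\le i\le n$. Then $q,x_{n-1},x_n,z_n$ and $w_n\in[x_n,z_n]$ lie in $B(p,2d)$. So they lie within $4d$ of $q$ and within $28\rho$ of $b$. Since $w_n\in C_n$, we get $\|x_{n+1}-w_n\|\le1.02/256+28\rho$. Hence $x_{n+1}\in B_1$.

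For $i=n-1,n$ we have

$$|\psi(x_i)|\le|\Phi(x_i)-\Phi(q)|+|Q(x_i)-Q(q)|\le2\gamma d^2+112\gamma\rho d\le116\gamma\rho d.\tag{3.5}$$

Also $\|x_n-x_{n-1}\|=\beta\|z_n-x_{n-1}\|\le4\beta d$ and $\beta^2\le\gamma/256$. Expanding $\psi$ at $x_n$ gives

$$|\psi(w_n)-(1+\theta)\psi(x_n)+\theta\psi(x_{n-1})|\le2\|x_n-x_{n-1}\|^2\le\gamma\rho d.$$

Thus $|\psi(w_n)|\le349\gamma\rho d$. By (3.2), the direction used in (3.1) differs from $\nabla\Phi(w_n)$ by at most $\eta=700\gamma\rho d$.

We apply Lemma 2.3, using $\beta^2=\lambda\gamma$ and $(1+\beta)\|\hat z_n-p\|^2\le\beta\|x_n-p\|^2+\|z_n-p\|^2$. This yields

$$E_{n+1}\le(1-\beta)E_n+\beta\eta\|z_{n+1}-p\|\le(1-\beta)E_n+\tfrac\beta2(E_{n+1}+E_*),$$

where $E_*=2\eta^2/\gamma\le2^{-28}\gamma d^2$. Hence $E_{n+1}\le\max\{E_n,E_*\}$, which closes the induction. In particular $\|q^+-q\|\le4d$, and (3.5) holds at $q^+$. The same recursion gives

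$$E_{N+1}\le(1-\beta/2)^NE_1+E_*\le2e^{-20}\gamma d^2+E_*\le2^{-26}\gamma d^2.$$

It remains to pass from $\psi_q$ to $\psi_{q^+}$. Put $\chi=\psi_q-\psi_{q^+}$. By (3.2), Gronwall's inequality on segments and (3.5),

$$\|\nabla\chi\|\le2e^{1/8}|\psi(q^+)|\le\eta':=348\gamma\rho d\quad\text{on }B_1.$$

For $x\in C\cap B_1$, (3.4) and Young's inequality give

$$\begin{aligned}Q(q^+)-Q(x)-\psi_{q^+}(x)&=\Phi(q^+)-\Phi(x)+\chi(x)-\chi(q^+)\\&\le E_{N+1}-\tfrac\gamma2\|x-p\|^2+\eta'\|x-p\|+\eta'\|q^+-p\|\\&\le2E_{N+1}+\eta'^2/\gamma\le2^{-24}\gamma d^2.\qquad\square\end{aligned}$$

**Lemma 3.3.** *Let $y\in C$, $\|Ay\|\ge1$, $0\ne v\in Ay+N_C(y)$ and $\|c-y\|\le\rho$. Then the stage is well defined and uses $O(1+\|v\|^{-1/2})$ evaluations and projections. Its output satisfies*

$$v^+\in Ay^++N_C(y^+),\qquad\|v^+\|\le12\|v\|,\qquad\|c^+-y^+\|\le\rho.$$

*Moreover $c^+=c-sv^+$ with $s\ge0$. If $\|v^+\|>\|v\|/2$, then $s\ge\rho/(2\|v\|)$.*

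*Proof.* Put $Q_j=\frac{\gamma_j}2\|\cdot-b_j\|^2$ and $d_j=2^{1-13j}\rho$. Since $\nabla\psi_y(y)=Ay$, convexity gives $\psi_y(x)\ge\langle v,x-y\rangle$ on $C\cap B_1$. Hence

$$\Delta(y;Q_0)\le\frac{\|v+\gamma_0(y-c)\|^2}{2\gamma_0}\le\gamma_0d_0^2.$$

Up to a constant, $Q_{j+1}=Q_j+\frac{3\gamma_j}2\|\cdot-q_{j+1}\|^2$. Therefore $\Delta(q_{j+1};Q_{j+1})\le\Delta(q_{j+1};Q_j)$. Lemma 3.2 and induction now give

$$\Delta(q_j;Q_j)\le\gamma_jd_j^2,\qquad\|q_{j+1}-q_j\|\le4d_j,\qquad q_j,b_j\in B(y,9\rho).$$

Step 3 is an exact projected gradient step for $\psi_{q_J}+Q_J$, since $Gq_J=\nabla\psi_{q_J}(q_J)$. As before, $y^+\in B_1$. The step lowers this function by at least $\|y^+-q_J\|^2/(2\lambda_J)$. Since $\gamma_J\ge1$, it follows that

$$\|y^+-q_J\|\le2d_J,\qquad\lambda_J^{-1}\|y^+-q_J\|\le23\gamma_Jd_J.$$

In particular $\|y^+-y\|\le10\rho$ and $|\tau-1|\le10\rho$. Hence $v^+\in Ay^++N_C(y^+)$.

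The definitions of $v^+$ and $b_J$ give

$$\frac{v^+}\tau+\gamma_0(y^+-c)=(\lambda_J^{-1}-\gamma_0)(q_J-y^+)+Gy^+-Gq_J-\sum_{j=1}^J3\gamma_{j-1}(q_J-q_j).$$

Here $\|q_J-q_j\|\le5d_j$ and $\gamma_jd_j=2^{1-11j}\|v\|$. So the right side has norm at most

$$46\gamma_Jd_J+4\sum_{j\ge1}\gamma_jd_j\le\|v\|/16.$$

This gives $\|v^+\|\le12\|v\|$. With $\alpha=1/(\tau\gamma_0)$, it also gives $\|c-(y^++\alpha v^+)\|\le\rho/16$. Since $P_T(y^++\alpha v^+)=y^+$, we obtain

$$\|c^+-y^+\|\le\rho/16,\qquad s\|v^+\|=\operatorname{dist}(c,T)\ge\alpha\|v^+\|-\rho/16.$$

If $\|v^+\|>\|v\|/2$, then $\alpha\|v^+\|\ge0.49\rho$, and so $s\ge0.8\alpha\ge\rho/(2\|v\|)$.

Finally, level $j$ costs $O(1+\gamma_j^{-1/2})$ steps, and $\gamma_j<1$ for $1\le j<J$. Summing the geometric series bounds the cost. □

**Theorem 3.4.** *Let Conditions 1–4 hold and let $0<\varepsilon\le1$. Within $O(\kappa^2/\sqrt\varepsilon)$ evaluations of $A$, all on $C$, and as many projections onto $C$, Algorithm 1 computes*

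*(i) a point $y_k\in C$ with $\operatorname{res}(y_k)\le\|v_k\|\le\varepsilon$;*

*(ii) if Condition 5 also holds, a point $y_k\in C$ with $f(y_k)\le f^*+M\varepsilon$.*

*Proof.* Since $x^*=P_C(x^*-Ax^*)$, we have $\|c_0-x^*\|\le2\kappa$ and $\|v_0\|\le6\kappa$. Also $v_0\in Ay_0+N_C(y_0)$. Whenever $v\in Ay+N_C(y)$,

$$\langle v,y-x^*\rangle\ge\langle Ay,y-x^*\rangle\ge0.\tag{3.6}$$

Write $s_k$ for the number $s$ of Lemma 3.3. Step 4 gives

$$\|c_{k+1}-x^*\|^2=\|c_k-x^*\|^2-s_k^2\|v_{k+1}\|^2-2s_k\langle v_{k+1},y_{k+1}-x^*\rangle.\tag{3.7}$$

By induction $\|c_k-x^*\|\le2\kappa$ and $\|y_k-x^*\|\le3\kappa$. So $\|Ay_k\|\ge1$, and Lemma 3.3 applies at every stage.

If $f(y_k)>f^*+M\varepsilon$, then Lemma 2.2(i) for the ball $B(x^*,\varepsilon)$ and (3.6) give

$$\langle v_k,y_k-x^*\rangle\ge\varepsilon.\tag{3.8}$$

Fix one of the two targets and suppose that it fails for $k=0,\dots,K$. In both cases $\|v_K\|\ge\varepsilon/(3\kappa)$. It suffices to bound the cost of stages $0,\dots,K$.

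Let $I$ be the set of $k<K$ with $\|v_{k+1}\|>\|v_k\|/2$. For $k\in I$ we have $s_k\|v_{k+1}\|\ge\rho/4$. Hence $|I|=O(\kappa^2)$ by (3.7). From

$$\varepsilon/(3\kappa)\le\|v_K\|\le6\kappa\cdot12^{|I|}\,2^{|I|-K}$$

we get $K=O(\kappa^2+\log(1/\varepsilon))$.

Cut $\{0,\dots,K\}$ into blocks after each element of $I$. Within a block, $\|v_k\|^{-1/2}$ grows by a factor of at least $\sqrt2$ at each index. So the total cost is

$$O\Big(K+1+\|v_K\|^{-1/2}+\sum_{k\in I}\|v_k\|^{-1/2}\Big).$$

Only the sum remains to be estimated. In case (i) it is at most $|I|/\sqrt\varepsilon$. In case (ii), (3.7), (3.8) and Lemma 3.3 give $\sum_{k\in I}\rho\varepsilon/\|v_k\|\le4\kappa^2$. Therefore

$$\sum_{k\in I}\|v_k\|^{-1/2}\le\frac1{2\sqrt\varepsilon}\sum_{k\in I}\Big(1+\frac\varepsilon{\|v_k\|}\Big)=O(\kappa^2/\sqrt\varepsilon).\qquad\square$$

In (ii), function values are needed only to select the best $y_k$.

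### 3.2 Level-type inertial projection algorithm

We now assume Conditions 1–5. The second method fixes a level $t$ and minimizes over $C$ the distance to $K_t=\{x\in H:f(x)\le t\}$. This distance is globally convex. Its gradient is the value of $\nu$ at the nearest point of $K_t$, which is in general infeasible. The following procedure approximates it.

**Procedure $D(w,t,\eta)$.** Let $0<\eta\le1$ and $\mu=\eta/20$. For $s\in[0,1/16]$, let $\tilde x(s)$ be the result of $\lceil\log_4(1/\mu)\rceil$ iterations of $x\mapsto w-s\nu(x)$, started at $w$. Begin with $[s_-,s_+]=[0,1/16]$. At the midpoint $s$, set $s_+=s$ if $f(\tilde x(s))\le t$, and set $s_-=s$ otherwise. When $s_+-s_-\le\mu$, return $\nu(\tilde x(s_+))$.

The procedure uses $O(\log^2(2/\eta))$ evaluations.

**Algorithm 2** Level-type inertial projection algorithm

---

**Initialization.** Given $0<\varepsilon\le1$, put $\sigma=2^{-12}$, $N=\lceil12\kappa/\sqrt\varepsilon\rceil$ and $\eta=\sigma/(2N^4)$. Let $\beta_0=1$, and define $\beta_n\in(0,1)$ by $\beta_n^2=(1-\beta_n)\beta_{n-1}^2$. Let $C^\sigma=\{x:\operatorname{dist}(x,C)\le\sigma\}$.

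**Step 1.** Starting from $\xi_0=\bar x$, perform $\lceil4\kappa^2/\sigma^2\rceil$ steps

$$\xi_{k+1}=P_{C^\sigma}(\xi_k-\sigma\nu(\xi_k)).$$

Among the $\xi_k$ in $B(\bar x,3\kappa)$, choose $\xi$ with the least value of $f$. Put $y=P_C\xi$, $t_+=f(\bar x)$ and $t_-=t_+-M\kappa$.

**Step 2.** If $t_+-t_-\le M\varepsilon$, STOP and return the best feasible point found. Otherwise put $t=(t_-+t_+)/2$ and $x_0=z_0=y$.

**Step 3.** For $n=0,\dots,N-1$ compute

$$\begin{cases}w_n=(1-\beta_n)x_n+\beta_nz_n,\\ z_{n+1}=P_C\big(z_n-D(w_n,t,\eta)/(4\beta_n)\big),\\ x_{n+1}=(1-\beta_n)x_n+\beta_nz_{n+1}.\end{cases}$$

**Step 4.** If one of the points $x_n,w_n$ lies in $K_t$, set $t_+=t$. Otherwise set $t_-=t$. Return to Step 2.

---

For $n\ge1$, $w_n=x_n+\theta_n(x_n-x_{n-1})$ with $\theta_n=\beta_n(1-\beta_{n-1})/\beta_{n-1}$, so Step 3 is inertial. Since $\frac12\le\beta_n^{-1}-\beta_{n-1}^{-1}\le1$, we have $\frac1{n+1}\le\beta_n\le\frac2{n+2}$. A projection onto $C^\sigma$ is obtained from one projection onto $C$.

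**Lemma 3.5.** *Let $w\in C\cap B(x^*,5\kappa)$, $0<s_0=\operatorname{dist}(w,K_t)\le1/16$ and $a=P_{K_t}w$. Then*

$$w=a+s_0\nu(a),\qquad B(a-\tfrac14\nu(a),\tfrac14)\subset K_t,\qquad\|D(w,t,\eta)-\nu(a)\|\le\eta.$$

*Proof.* On $B(w,1/16)$ we have $\|Ax\|\ge1/2$, so $\nu$ is $4$-Lipschitz there. Lemma 2.2(ii) gives the inclusion. Hence $a$ is also the projection of $w$ onto that ball, which gives the first identity.

For $s\le1/16$, the map $x\mapsto w-s\nu(x)$ is a $\frac14$-contraction of $B(w,1/16)$. Let $x(s)$ be its fixed point. Then $\|\tilde x(s)-x(s)\|\le\mu$. From

$$x(s)-a=-(s-s_0)\nu(a)-s\big(\nu(x(s))-\nu(a)\big)$$

we obtain

$$\|x(s)-a\|\le\tfrac43|s-s_0|,\qquad\|x(s)-a+(s-s_0)\nu(a)\|\le\tfrac13|s-s_0|.$$

If $s<s_0$, then $\tilde x(s)\notin K_t$, because $\|\tilde x(s)-w\|=s$. If $s\ge s_0+2\mu$, then $\tilde x(s)\in B(a-(s-s_0)\nu(a),s-s_0)\subset K_t$. So the bisection keeps $s_+\ge s_0$ and $s_-\le s_0+2\mu$. At the end $|s_+-s_0|\le3\mu$ and $\|\tilde x(s_+)-a\|\le5\mu$. The returned vector is therefore within $20\mu=\eta$ of $\nu(a)$. □

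**Lemma 3.6.** *If $t\ge f^*+M\varepsilon$, then one of the points $x_n,w_n$ of Step 3 lies in $K_t$.*

*Proof.* We first show that

$$\|y-x^*\|\le4\kappa,\qquad\operatorname{dist}(y,K_t)\le\sigma.\tag{3.9}$$

Put $a^*=x^*-\sigma\nu(x^*)\in C^\sigma$. By Lemma 2.2(ii), $f\le f^*$ on $B(a^*,\sigma)$. If $\|\xi_k-a^*\|\le\kappa+\sigma$ and $f(\xi_k)>f^*$, then $A\xi_k\ne0$, and Lemma 2.2(i) gives

$$\|\xi_{k+1}-a^*\|^2\le\|\xi_k-a^*\|^2-\sigma^2.$$

Hence some $\xi_k\in B(a^*,\kappa+\sigma)\subset B(\bar x,3\kappa)$ has $f(\xi_k)\le f^*$. So $f(\xi)\le f^*$, and (3.9) follows.

Now suppose that no $x_n$ or $w_n$ lies in $K_t$. Consider the signed distance

$$\psi(x)=\sup_{\|e\|=1}\ \inf_{a\in K_t}\langle e,x-a\rangle.$$

It is convex and $1$-Lipschitz, and equals $\operatorname{dist}(x,K_t)$ outside $K_t$. If $B(p,s)\subset K_t$, then $\psi\le\|\cdot-p\|-s$. In particular $\psi(x^*)\le-\varepsilon$. For $w$ and $a$ as in Lemma 3.5,

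$$\psi(w)+\langle\nu(a),x-w\rangle\le\psi(x)\le\|x-a+\tfrac14\nu(a)\|-\tfrac14\le\psi(w)+\langle\nu(a),x-w\rangle+2\|x-w\|^2.$$

So Lemma 2.3 applies at such $w$, with $\Phi=\psi$, $\gamma=0$ and $\lambda=1/4$.

We show by induction that each $w_n$ satisfies the hypotheses of Lemma 3.5. For $w_0=y$ this is (3.9). Assume it for $w_0,\dots,w_{n-1}$, and let $p\in\{y,x^*\}$. Since $\|z_{i+1}-z_i\|\le N/4$, we have $\|z_{i+1}-p\|\le2N^2$. Thus

$$\sum_{i<n}\eta\|z_{i+1}-p\|/\beta_i\le2\eta N^4=\sigma.$$

Dividing the inequalities of Lemma 2.3 by $\beta_i^2$ and summing, we get

$$\beta_{n-1}^{-2}\big(\psi(x_n)-\psi(p)\big)+2\|z_n-p\|^2\le2\|y-p\|^2+\sigma.\tag{3.10}$$

Take $p=y$. Since $\psi(x_n)>0$ and $\psi(y)\le\sigma$, we obtain $\psi(x_n)\le2\sigma$ and $\|z_n-y\|\le\sqrt\sigma/\beta_n$. The earlier $z_i$ lie in the same ball, and so does their convex combination $x_n$. Hence $\|w_n-x_n\|\le2\sqrt\sigma$, and

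$$\psi(w_n)\le2\sigma+2\sqrt\sigma\le1/16.$$

Take $p=x^*$. Then (3.10) gives

$$\varepsilon(n+1)^2/4+2\|z_n-x^*\|^2\le33\kappa^2.\tag{3.11}$$

So $z_0,\dots,z_n$, and hence $w_n$, lie in $B(x^*,5\kappa)$. This closes the induction. But (3.11) is false for $n=N$. □

**Theorem 3.7.** *Let Conditions 1–5 hold and let $0<\varepsilon\le1$. Algorithm 2 returns a point of $C$ with value at most $f^*+2M\varepsilon$. It uses*

$$O\Big(\kappa^2+\frac\kappa{\sqrt\varepsilon}\log^3\frac{2\kappa}\varepsilon\Big)$$

*projections onto $C$ and evaluations of $A$ and $f$. All evaluations are within distance $1/16$ of $C$.*

*Proof.* At all times a feasible point with value at most $t_+$ is known. Initially $t_-\le f^*$, and Lemma 3.6 shows that $t_-\le f^*+M\varepsilon$ throughout. This gives the accuracy. Step 1 costs $O(\kappa^2)$. Step 3 is run $\lceil\log_2(\kappa/\varepsilon)\rceil$ times, at cost $O(N\log^2N)$ each. □

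## 4 Worst-case examples

We construct problems that reveal one new coordinate per evaluation. There are $N$ blocks of $n+1$ coordinates. At feasible points, a block stays hidden until the previous one has been explored completely. The difficulty is to achieve this with a Lipschitz constant independent of $N$ and $n$.

Fix $N,n\ge1$. Put $\eta=N^{-2}$, $\ell=\ln(1+N^2)$ and $s=2\ell+6$. Then $s\le8\sqrt N$. Define

$$\omega(t)=\min\{1,\eta(e^t-1)_+\},\qquad\Omega(t)=\int_0^t\omega(\tau)\,d\tau.$$

The function $\Omega$ is convex, nondecreasing and zero on $(-\infty,0]$. It satisfies

$$\omega\ge\min\{1,\Omega\},\qquad\Omega(t)\ge t-\ell.\tag{4.1}$$

On $\mathbb R^N$ define

$$Z=\Big\{\xi:\sum_j\Omega(\xi_j)\le1\Big\},\qquad\Theta(\xi)=\Omega(\operatorname{dist}(\xi,Z)).$$

**Lemma 4.1.** *The function $\Theta$ is convex and nondecreasing in each coordinate. Its gradient is $4$-Lipschitz, and $\min\{1,\Theta\}\le\|\nabla\Theta\|\le1$. Moreover:*

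*(i) if $\xi_k\le0$, then $\partial_k\Theta(\xi)=0$;*

*(ii) if $\xi_k\ge s-3$ for some $k$, then $\Theta(\xi)\ge2$;*

*(iii) for $\tau\ge0$,*

$$\|\nabla\Theta(\xi+\tau e_k)-\nabla\Theta(\xi)\|\le64\Big(\Theta(\xi+\tau e_k)-\Theta(\xi)+\frac\tau{4Ns}\Big).$$

*Proof.* Convexity is clear, and $\nabla\Theta=0$ on $Z$. Put $V(\xi)=(\omega(\xi_j))_j$ and $e=V/\|V\|$. For $\xi\notin Z$ and $d=\operatorname{dist}(\xi,Z)$,

$$\xi=P_Z\xi+d\,e(P_Z\xi),\qquad\nabla\Theta(\xi)=\omega(d)\,e(P_Z\xi).$$

This gives the monotonicity and, with (4.1), the bounds on $\|\nabla\Theta\|$. It also gives $(P_Z\xi)_k\le\xi_k$, and hence (i). By (4.1), $Z\subset\{\xi:\xi_k\le\ell+1\}$. So in (ii) we have $d\ge\ell+2$ and $\Theta(\xi)\ge2$.

Write $\operatorname{lip}F(\xi)=\limsup_{\xi'\to\xi}\|F(\xi')-F(\xi)\|/\|\xi'-\xi\|$, and let $e^{(k)}$ be the $k$th component of $e$. We have $\operatorname{lip}\omega\le\omega+\eta$. On $\partial Z$, (4.1) gives $\sum_jV_j\ge1$, so $\|V\|\ge N^{-1/2}\ge\eta$. Therefore, on $\partial Z$,

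$$\operatorname{lip}V\le2\|V\|,\qquad\operatorname{lip}e\le2,\qquad\operatorname{lip}e^{(k)}\le3e^{(k)}+\eta\sqrt N.$$

The projection and the distance are $1$-Lipschitz. The product rule gives, outside $Z$,

$$\operatorname{lip}\nabla\Theta\le4,\qquad\operatorname{lip}\partial_k\Theta\le4\partial_k\Theta+2N^{-3/2}.$$

Both bounds also hold on $Z$, where $\operatorname{lip}\nabla\Theta\le\eta$. The first shows that $\nabla\Theta$ is $4$-Lipschitz.

For (iii), put $\phi(\xi)=\Theta(\xi+\tau e_k)-\Theta(\xi)=\int_0^\tau\partial_k\Theta(\xi+te_k)\,dt$. The reverse Fatou lemma and the second bound give $\|\nabla\phi\|\le4\phi+2\tau N^{-3/2}$. Since $s\le8\sqrt N$, this implies (iii). □

Consider points $x=(r,z)$ with $r\in\mathbb R$ and $z=(z_{j,i})$, where $1\le j\le N$ and $0\le i\le n$. Let $C=\{r\le0\}$, $\delta=n^{-2}$ and $h(t)=\sqrt{1+t^2}-1$. Define a linear map $W$ by

$$(Wz)_{j,1}=z_{j,0}/\sqrt n-z_{j,1},\qquad(Wz)_{j,i}=z_{j,i-1}-z_{j,i}\quad(2\le i\le n).$$

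Then $\|W\|\le2$. Telescoping and the Cauchy–Schwarz inequality give

$$\|Wz\|\ge|z_{k,0}|/n\ \text{ if }z_{k,n}=0,\qquad\|W^{\mathsf T}p\|\ge\|p\|/n\ \text{ for all }p.\tag{4.2}$$

The kernel of $W$ has the orthonormal basis $u_1,\dots,u_N$, where $u_j$ equals $2^{-1/2}(1,n^{-1/2},\dots,n^{-1/2})$ on block $j$ and vanishes elsewhere. Put

$$q(z)=h(\|Wz\|),\qquad g(r)=\delta+\int_0^r\min\{1,(1-\tau)_+\}\,d\tau,$$

$$\xi_j(t,z)=s\min\{1,(t-j+1)_+\}-z_{j,0},$$

$$\Psi(t,x)=\delta\,\Theta(\xi(t,z))+\frac{\delta t}{4N}+q(z)-g(r),\quad t\in\mathbb R.$$

The function $\Psi$ is convex in $x$. Its gradient $\nabla_x\Psi$ has norm at most $4$ and is $9$-Lipschitz in $x$. In $t$, the function $\Psi$ is continuous and increases at rate at least $\delta/(4N)$. Let $t(x)$ be the unique root of $\Psi(\cdot,x)$, and define

$$Ax=\nabla_x\Psi(t(x),x),\qquad f(x)=-\frac{\delta\,t(x)}{4N}.\tag{4.3}$$

**Lemma 4.2.** *The function $f$ is quasiconvex and $4$-Lipschitz. The operator $A$ is a $265$-Lipschitz normal field of $f$, and $\|Ax\|\ge1$ on $C$. The point $x^*=(0,s\sqrt2\sum_ju_j)$ belongs to $S_D$ and minimizes $f$ on $C$, with $f^*=-\delta$.*

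*Proof.* The sets $\{x:t(x)\ge t\}=\{x:\Psi(t,x)\le0\}$ are convex, so $f$ is quasiconvex. If $\langle Ax,x'-x\rangle>0$, then convexity gives $\Psi(t(x),x')>0$, so $f(x')>f(x)$.

Let $t=t(x)$ and $t'=t(x')$. Since $\Psi(t,x)=0=\Psi(t',x')$,

$$|f(x)-f(x')|\le|\Psi(t',x)-\Psi(t,x)|=|\Psi(t',x)-\Psi(t',x')|\le4\|x-x'\|.$$

As the first argument of $\Psi$ runs through $[k-1,k]$, $1\le k\le N$, only $\xi_k$ changes, at rate $s$. Outside $[0,N]$ the vector $\xi$ does not change. Adding Lemma 4.1(iii) over these intervals gives

$$\|\nabla_x\Psi(t',x)-\nabla_x\Psi(t,x)\|\le64\,|\Psi(t',x)-\Psi(t,x)|\le256\|x-x'\|.$$

Hence $A$ is $265$-Lipschitz.

On $C$ the first component of $Ax$ is $-1$, and $g\le\delta$, so $t(x)\le4N$. At $x^*$ both $\Theta$ and $q$ vanish, so $t(x^*)=4N$. Thus $x^*$ minimizes $f$ on $C$. It lies in $S_D$ by Definition 2.1(ii). □

Order the coordinates $z_{j,i}$ lexicographically. Let $H_l$ be the span of $r$ and the first $l$ of them. Call $x$ *admissible* if $g(r)\le2\delta$. Every point of $C$ is admissible. If $n=1$, then $g\le3/2$, so every point of the space is admissible.

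**Lemma 4.3.** *Let $l<N(n+1)$ and $x\in H_l$.*

*(i) If $x$ is admissible, then $Ax\in H_{l+1}$.*

*(ii) If $x\in C$, then $f(x)-f^*\ge3\delta/4$ and $\operatorname{res}(x)\ge\delta/6$.*

*Proof.* We claim that, for admissible $x$,

$$z_{k,n}=0\ \Rightarrow\ t(x)<k.\tag{4.4}$$

If $z_{k,0}\ge3$, then (4.2) gives $q(z)\ge h(3/n)\ge2\delta$. If $z_{k,0}<3$, then $\Theta(\xi(k,z))\ge2$ by Lemma 4.1(ii). In both cases $\Psi(k,x)>0$, which proves (4.4).

(i) Let coordinate $l+1$ belong to block $k$. Then $z_{k,n}=0$, so $t(x)<k$. For $j>k$ we therefore have $\xi_j(t(x),z)=0$, and $\partial_j\Theta=0$ at this point by Lemma 4.1(i). Also $\nabla q(z)\in H_{l+1}$, because $W$ couples only consecutive coordinates. Hence $Ax\in H_{l+1}$.

(ii) By (4.4), $t(x)<N$, which gives the bound on $f$. If $r<0$, then $\operatorname{res}(x)=\|Ax\|\ge1$. Let $r=0$. Then $\operatorname{res}(x)=\|F\|$, where

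$$F=\nabla q-\delta\sum_j\partial_j\Theta\,e_{j,0}.$$

The equation $\Psi=0$ gives $\delta\Theta+q>3\delta/4$. Since $\nabla q\perp u_j$ for all $j$, projecting $F$ onto the kernel of $W$ yields

$$\|F\|\ge\delta\|\nabla\Theta\|/\sqrt2.\tag{4.5}$$

If $\Theta\ge1/4$, then $\|F\|\ge\delta/(4\sqrt2)\ge\delta/6$ by Lemma 4.1. Otherwise $q>\delta/2$, so $\|Wz\|^2\ge\delta$. By (4.2),

$$\|\nabla q\|=\frac{\|W^{\mathsf T}Wz\|}{\sqrt{1+\|Wz\|^2}}\ge\frac1n\sqrt{\frac\delta{1+\delta}}\ge\frac\delta{\sqrt2}.$$

By (4.5), $\|\nabla q\|\le\|F\|+\delta\|\nabla\Theta\|\le(1+\sqrt2)\|F\|$. So again $\|F\|\ge\delta/6$. □

A *deterministic method* knows $C$, $\bar x$ and all constants. It chooses each query point, and its output in $C$, as an arbitrary function of the earlier answers. A query at $x$ returns both $Ax$ and $f(x)$.

**Theorem 4.4.** *There are absolute constants $c,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/8$, in every Euclidean space of sufficiently large dimension. Consider the problems satisfying Conditions 1–5 with $L=m=M=1$, $R=\kappa$, $\bar x=0$ and $C=\{x:x_1\le0\}$.*

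*(i) A deterministic method that queries only points of $C$ needs, in the worst case, at least*

$$\frac{c\,\kappa^2}{\sqrt\varepsilon\,\log^2\kappa}$$

*queries to guarantee $\operatorname{res}(y)\le\varepsilon$. The same holds for the target $f(y)-f^*\le\varepsilon$.*

*(ii) A deterministic method with unrestricted queries needs, in the worst case, at least*

$$c\Big(\frac{\kappa^2}{\log^2\kappa}+\frac\kappa{\sqrt\varepsilon}\Big)$$

*queries to guarantee $f(y)-f^*\le\varepsilon$.*

*Proof.* Replace $A(x)$ and $f(x)$ in (4.3) by $A(x/265)$ and $f(x/265)$. This changes neither $C$ nor the conclusions of Lemma 4.3. Let $N$ be the largest integer with $265\,s\sqrt{2N}\le\kappa$. Then $N$ is at least a constant multiple of $\kappa^2/\log^2\kappa$, and Conditions 1–5 hold by Lemma 4.2.

Let $U$ be a matrix with orthonormal columns $U_0=e_1,U_1,\dots,U_{N(n+1)}$. The pair $UAU^{\mathsf T}$, $f\circ U^{\mathsf T}$ satisfies the same conditions. Its residual and value at $x$ are those of the original problem at $U^{\mathsf T}x$.

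Suppose that a method makes $K<N(n+1)$ admissible queries $x^1,\dots,x^K$ and returns $x^{K+1}$. After $x^l$ is announced, choose $U_l$ orthogonal to $x^1,\dots,x^l$ and to the earlier columns. Choose all remaining columns orthogonal to all $K+1$ points. Then $U^{\mathsf T}x^l\in H_{l-1}$. By Lemma 4.3(i), the answer at $x^l$ depends only on $U_0,\dots,U_l$, so the construction is consistent. By Lemma 4.3(ii), the residual and the error in value of the output are both at least $1/(6n^2)$.

(i) Take the largest $n$ with $1/(6n^2)>\varepsilon$. Queries in $C$ are admissible, so at least $N(n+1)$ queries are needed.

(ii) Take $n=1$. Then all queries are admissible, which gives the first term.

For the second term, use one block and the convex function

$$f(r,z)=h(\|Wz\|)+h(z_{1,0}-b)-r,\qquad A=\nabla f,\qquad b=\frac\kappa{265\sqrt2}.$$

Its minimum on $C$ is $0$, attained at $(0,b\sqrt2\,u_1)$. After the same change of variable, Conditions 1–5 hold. Clearly $A(H_l)\subset H_{l+1}$. If $r\le0$ and $z_{1,n}=0$, then (4.2) gives $f\ge h(b/(2n))$, by considering the cases $z_{1,0}\ge b/2$ and $z_{1,0}<b/2$. For $n=\lfloor b/\sqrt{12\varepsilon}\rfloor$ this exceeds $\varepsilon$. The same choice of $U$ shows that at least $n+1$ queries are needed. The larger of the two bounds is at least half their sum. □

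**Remark 4.5.** The operators of Theorem 4.4 satisfy all hypotheses of [13, Theorem 3.4]. So the residual bound in (i) is also a lower bound for that larger class. Our upper bounds cannot extend to the whole class: appending a constant normal component makes a monotone operator nonvanishing, and the lower bound of order $1/\varepsilon$ in [26] then applies. We have not determined the complexity when $A$ may be evaluated outside $C$ but function values are unavailable.

## References

[1] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, *Adv. Neural Inf. Process. Syst.* **31** (2018).

[2] A. Auslender, M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, *SIAM J. Optim.* **16** (2006), 697-725.

[3] Y. Cai, A. Oikonomou, W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, arXiv:2206.05248.

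[4] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* **184** (2020), 71-120.

[5] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.* **148** (2011), 318-335.

[6] C. D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Comput. Optim. Appl.* **60** (2015), 277-310.

[7] A. Daniilidis, N. Hadjisavvas, On the subdifferentials of quasiconvex and pseudoconvex functions and cyclic monotonicity, *J. Math. Anal. Appl.* **237** (1999), 30-42.

[8] E. Hazan, K. Y. Levy, S. Shalev-Shwartz, Beyond convexity: stochastic quasi-convex optimization, *Adv. Neural Inf. Process. Syst.* **28** (2015).

[9] O. Hinder, A. Sidford, N. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, *Proc. Conference on Learning Theory* (2020).

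[10] H. S. Houthakker, Revealed preference and the utility function, *Economica* **17** (1950), 159-174.

[11] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekon. Mat. Metody* **12** (1976), 747-756.

[12] G. Lan, Y. Ouyang, Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139.

[13] H. Li, X. Wang, Two modified inertial projection methods for solving quasimonotone variational inequalities, *Bull. Math. Soc. Sci. Math. Roumanie* **68 (116)** (2025), 387-415.

[14] H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, *Comput. Optim. Appl.* **77** (2020), 491-508.

[15] N. Liu, B. Grimmer, Gauges and accelerated optimization over smooth and/or strongly convex sets, arXiv:2303.05037.

[16] D. Martínez-Rubio, Smooth quasar-convex optimization with constraints, preprint (2025).

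[17] A. S. Nemirovsky, D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley (1983).

[18] Yu. Nesterov, Minimization methods for nonsmooth convex and quasiconvex functions, *Matekon* **29** (1984), 519-531.

[19] Yu. Nesterov, *Introductory lectures on convex optimization*, Kluwer (2004).

[20] M. Rudomanov, I. Fomin, A. V. Gasnikov, F. S. Stonyakin, Descending Everest, Part III: oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators, arXiv:2611.20296.

[21] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, *Proc. International Conference on Machine Learning* (2017).

[22] M. Schmidt, N. Le Roux, F. Bach, Convergence rates of inexact proximal-gradient methods for convex optimization, *Adv. Neural Inf. Process. Syst.* **24** (2011).

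[23] M. V. Solodov, B. F. Svaiter, A hybrid projection-proximal point algorithm, *J. Convex Anal.* **6** (1999), 59-70.

[24] D. V. Thong, S. Reich, Y. Shehu, O. S. Iyiola, Novel projection methods for solving variational inequality problems and applications, *Numer. Algorithms* **93** (2023), 1105-1135.

[25] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* **38** (2000), 431-446.

[26] T. Yoon, E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *Proc. International Conference on Machine Learning* (2021).
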